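\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{On Unique Decodability and the Attainability\\ of the Entropy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai and Leonardi showed that a code formed by concatenating codewords, and uniquely decodable for a given Markov source, can have expected length below the entropy for every message length. We determine the sources for which this can happen when symbols may be grouped in blocks of fixed length and codewords may depend on the whole past. We consider binary codes and finite irreducible Markov sources of positive entropy rate. If the probability of every cycle of the source is a power of $1/2$, such a code exists for every sufficiently large block length. For any other source and any fixed block length, the rates of all uniquely decodable concatenated codes are bounded away from the entropy rate, however large the encoder memory and the decoding delay. The gap persists if the encoder may close the message with a final word of bounded length. When such a source has algebraic transition probabilities, final words of $\Theta(\log\log(1/\varepsilon))$ bits are necessary and sufficient to reduce the gap to $\varepsilon$.
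\end{abstract}

\section{Introduction}

Shannon \cite{shannon} proved that a Markov source can be compressed to any rate above its entropy rate $h$ by encoding long blocks. McMillan \cite{mcmillan} proved that a uniquely decodable set of codewords obeys Kraft's inequality, from which one usually derives
\begin{equation}\label{eq:classic}
E[l(X_1X_2\cdots X_n)]\geq H(X_1,X_2,\ldots,X_n).
\end{equation}
Dalai and Leonardi \cite{DL} observed that a code only needs to distinguish the sequences that the source can produce. Under this definition they found a four-symbol source and a symbol-by-symbol code that violate \eqref{eq:classic} for every $n$. They replaced Kraft's inequality by a bound on a spectral radius, and pointed out that the optimal coding of sources with memory was therefore an unsettled problem.

Later work has gone in two directions. Della Fiore \cite{dellafiore} improved on the example of \cite{DL} with a code that ranks entire messages and is not required to concatenate codewords. Merhav \cite{merhav}, refining an inequality of Ziv and Lempel \cite{ZL}, obtained spectral conditions for finite-state encoders. The resulting lower bounds on the rate do not exceed $h$.

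It is natural to expect that $h$ can always be approached by giving the encoder more memory. A few code tables already improve on Huffman coding \cite{aifv}, and arithmetic coding \cite{RL} reaches $h$ while reading one symbol at a time. The closest converse result known to us is that of Shayevitz, Meron, Feder and Zamir \cite{SMFZ}. They proved that, for almost every memoryless source, the redundancy of a sequential encoder decays at best exponentially with its decoding delay. Their bound vanishes when the delay is unrestricted.

In this paper we show that unique decodability, in the sense of \cite{DL}, is itself an obstacle to reaching $h$. We let each codeword depend on the whole past and place no restriction on the delay. Irreducible Markov sources with $h>0$ then fall into two classes. Call a source \emph{dyadic} if the probability of each of its cycles is a power of $1/2$. A dyadic source, read in sufficiently long blocks, has a concatenated code that violates \eqref{eq:classic} for every number of blocks. For every other source, at any fixed block length, all uniquely decodable concatenated codes lose a fixed positive amount per symbol.

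Arithmetic coding escapes this conclusion because it needs extra bits to close a message. We also determine the order of the number of such bits, under a Diophantine condition that covers all non-dyadic sources with rational or algebraic probabilities. A redundancy of $\varepsilon$ per symbol requires final words whose maximum length is of order $\log\log(1/\varepsilon)$, and this order suffices.

Section \ref{sec:example} illustrates the two behaviors. Section \ref{sec:main} contains the definitions, the results and their proofs. Section \ref{sec:remarks} discusses related questions and the limits of the results.

\section{A Motivating Example}
\label{sec:example}

Consider a memoryless source with equiprobable letters.

\vspace{0.2cm}
\noindent\textbf{Four letters}

Represent the letters $1,2,3,4$ by $00,01,10,11$. Whenever a pair ends in $1$, withhold that bit and send it at the start of the next codeword, as in Table \ref{tab:four}. The decoder appends a $1$ if the received string has odd length, and then reads off pairs. The code is thus uniquely decodable, and
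\[
E[l(X_1\cdots X_n)]=2n-\tfrac12=H(X_1,\ldots,X_n)-\tfrac12
\]
for every $n\geq1$. Once codewords may depend on the past, the phenomenon of \cite{DL} does not need forbidden transitions.

\begin{table}[h]
\centering
\begin{tabular}{|l|cccc|}
\hline
Current letter & 1 & 2 & 3 & 4\\
\hline
At the start, or after 1 or 3 & 00 & 0 & 10 & 1\\
After 2 or 4 & 100 & 10 & 110 & 11\\
\hline
\end{tabular}
\caption{A code with negative redundancy for four equiprobable letters.}
\label{tab:four}
\end{table}

\noindent\textbf{Three letters}

The Huffman code uses $5/3$ bits per letter, while the entropy is $\log_2 3$. Theorem \ref{thm:dichotomy} below gives an $\varepsilon>0$ such that every uniquely decodable letter-by-letter code has rate at least $\log_2 3+\varepsilon$, even if it uses infinitely many tables.

The heuristic reason is as follows. At a rate close to the entropy, each output bit must almost exactly halve the probability of the output string. This probability is a sum of powers of $1/3$, with one term for each source sequence that the decoder must still consider. Unique decodability keeps the average number of terms bounded, and a short sum of powers of $1/3$ cannot be halved accurately many times in a row while remaining short. For a general source the possible terms can have densely distributed ratios, and most of our work goes into overcoming this difficulty.

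\section{Unique Decodability for Sequential Codes}
\label{sec:main}

\subsection{Definitions and main results}

Throughout, $X$ is a Markov chain on $\{1,\ldots,m\}$ with an irreducible transition matrix $\mathbf P$, any initial distribution, and entropy rate $h>0$. Logarithms are to base 2. The constants $c_0,c_1,\ldots$ and those implied by $O(\cdot)$ depend only on the source.

Let $\mathcal S$ be the set of finite sequences $x$ with probability $p(x)>0$, including the empty sequence $\emptyset$, and put $\imath(x)=-\log p(x)$. The \emph{probability} of a path of allowed transitions is the product of its transition probabilities, and its \emph{information} is minus the logarithm of that product. A \emph{cycle} is a closed path.

Let $\theta$ be the largest transition probability smaller than 1. Any $m$ consecutive transitions contain a cycle, and no cycle has probability 1. Hence
\begin{equation}\label{eq:theta}
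\text{a path of $n$ transitions has probability at most }\theta^{\lfloor n/m\rfloor}.
\end{equation}

\begin{definition}
A \emph{sequential code with termination $\tau$} is a map
\[
C(x_1^n)=w(x_1)\,w(x_1^2)\cdots w(x_1^n)\,f(x_1^n),
\]
where the codewords $w(\cdot)$ are arbitrary binary words, possibly empty, and the final words $f(\cdot)$ have at most $\tau$ bits. If $\tau=0$ the code is \emph{concatenated}. Following \cite{DL}, it is \emph{uniquely decodable for $X$} if it is injective on the nonempty sequences of $\mathcal S$. We write $l(x)$ for the length of $C(x)$. A code \emph{on blocks of length $b$} is defined in the same way, with blocks in place of symbols, on sequences whose length is a multiple of $b$.
\end{definition}

The least redundancy per symbol with termination $\tau$ is
\[
\rho_\tau=\inf_C\ \liminf_{n\to\infty}\frac1n E[l(X_1^n)]-h,
\]
where $C$ ranges over the sequential codes with termination $\tau$ (and $b=1$) that are uniquely decodable for $X$. The usual asymptotic converse gives $\rho_\tau\geq0$.

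\begin{definition}
The source is \emph{dyadic} if the information of every cycle is an integer. It is \emph{lattice} if the informations of all cycles are integer multiples of one positive number. It is \emph{Diophantine} if some cycle has information $\alpha$ such that $\inf_{q\geq1}q^{\nu}\|q\alpha\|>0$ for some $\nu$. Here $q$ is an integer and $\|\cdot\|$ is the distance to the nearest integer.
\end{definition}

\begin{thm}\label{thm:dichotomy}
(i) If $X$ is dyadic, then for every sufficiently large $b$ there is a finite-state concatenated code on blocks of length $b$, uniquely decodable for $X$, such that
\[
E[l(X_1^{nb})]\leq H(X_1^{nb})-\tfrac15\qquad\text{for every }n\geq1.
\]
Moreover, $\rho_\tau=0$ for all sufficiently large $\tau$.

(ii) If $X$ is not dyadic, then for every $b\geq1$ and $\tau\geq0$ there is $\varepsilon>0$ such that every sequential code on blocks of length $b$ with termination $\tau$, uniquely decodable for $X$, satisfies
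\[
\liminf_{n\to\infty}\frac{l(X_1^{nb})}{nb}\geq h+\varepsilon\qquad\text{almost surely}.
\]
The same bound holds for expected lengths. In particular, $\rho_\tau>0$ for every $\tau$.
\end{thm}

\begin{thm}\label{thm:rate}
If $X$ is Diophantine, then, as $\tau\to\infty$,
\[
\tau-O(1)\leq\log\log\frac1{\rho_\tau}\leq O(\tau).
\]
If $X$ is also lattice, the upper bound improves to $\tau+2\log\tau+O(1)$. Every non-dyadic source with algebraic transition probabilities is Diophantine.
\end{thm}

For the three-letter source of Section \ref{sec:example}, the least termination that allows redundancy $\varepsilon$ is therefore $(1+o(1))\log\log(1/\varepsilon)$.

We begin with two elementary lemmas.

\begin{lem}\label{lem:arith}
If the information of every cycle is rational, then $X$ is dyadic, and on every allowed transition
\begin{equation}\label{eq:form}
P_{ij}=2^{-l_{ij}}\,\omega_j/\omega_i,
\end{equation}
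where the $l_{ij}$ are integers and the $\omega_j$ are odd positive integers with greatest common divisor 1. In particular, a non-dyadic source has a cycle of irrational information.
\end{lem}
\begin{IEEEproof}
There are finitely many simple cycles, so all cycle informations lie in $q^{-1}\mathbb Z$ for some $q$. Let $\omega_j$ be the probability of a fixed path from 1 to $j$. Closing paths by a return from $j$ to 1 shows that $P_{ij}=z^{l_{ij}}\omega_j/\omega_i$, with $z=2^{-1/q}$ and integers $l_{ij}$.

Let $\mathbf Q(z)$ have entry $z^{l_{ij}}$ on allowed transitions and 0 elsewhere. Then $\mathbf Q(z)\omega=\omega$, so $\det(\mathbf I-\mathbf Q(z))=0$. This determinant is a Laurent polynomial in $z$ with integer coefficients. Since $t^q-2$ is irreducible, it also vanishes at $\zeta z$, where $\zeta$ is a primitive $q$-th root of unity. Hence some vector $g\neq0$ satisfies $g_i=\sum_jP_{ij}\zeta^{l_{ij}}g_j$.

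At a state where $|g_i|$ is maximal, this forces $g_i=\zeta^{l_{ij}}g_j$ for every successor $j$. By irreducibility the same holds on every allowed transition. The sum of the $l_{ij}$ around any cycle is therefore divisible by $q$, and $X$ is dyadic.

We may thus take $q=1$. Then $\omega$ is the Perron vector, for the eigenvalue 1, of a rational irreducible matrix, so it can be scaled to have integer entries. Absorb their powers of 2 into the $l_{ij}$ and divide by the greatest common divisor.
\end{IEEEproof}

Call a map $e:\mathcal S\to\{0,1\}^*$ a \emph{$K$-encoder} if $e(\emptyset)=\emptyset$, if $e(x)$ is a prefix of $e(x')$ whenever $x$ is a prefix of $x'$, and if every binary word has at most $K$ preimages. Along any infinite source sequence, the output length of a $K$-encoder tends to infinity.

\begin{lem}\label{lem:reduce}
A uniquely decodable sequential code on blocks of length $b$ with termination $\tau$ yields a $K$-encoder with $K=2^{\tau+1}m^b$ and $|e(x)|\leq l(x)$ on sequences of complete blocks. Conversely, a $K$-encoder yields a uniquely decodable sequential code with termination $\tau=\lceil\log K\rceil$ and $l(x)=|e(x)|+\tau$.
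\end{lem}
\begin{IEEEproof}
Let $e(x)$ be the concatenation of the codewords of the complete blocks of $x$. Nonempty sequences of complete blocks with the same image have distinct final words. There are thus at most $2^{\tau+1}$ such sequences, the empty one included, and each has at most $m^b$ continuations shorter than a block. Conversely, append to $e(x)$ a $\tau$-bit index of $x$ among the preimages of $e(x)$.
\end{IEEEproof}

\subsection{A McMillan-type inequality for non-dyadic sources}

Given a $K$-encoder and a binary word $v$, let $A(v)$ be the set of $x\in\mathcal S$ such that $e(x)$ begins with $v$ and no proper prefix of $x$ has this property. Both converse results follow from the next inequality.

\begin{thm}\label{thm:ineq}
If $X$ is not dyadic, then for every $K\geq2$ there is an integer $T\geq2$ such that every $K$-encoder satisfies
\begin{equation}\label{eq:main}
\sum_{v\in\{0,1\}^{nT}}\ \sum_{x\in A(v)}\sqrt{p(x)\,2^{-nT}}\leq2^{-n}\qquad\text{for every }n\geq1.
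\end{equation}
If $X$ is Diophantine, one can take $\log T\leq K^{O(1)}$. If it is Diophantine and lattice, one can take $\log T=O(K\log^2K)$.
\end{thm}

The proof occupies the rest of this subsection. Fix $K\geq2$ and put $B=mK$.

A \emph{pair} $(y,u)$ consists of a binary word $u$ and a sequence $y\in A(u)$. Let $W_1,W_2,\ldots$ be independent fair bits and $W^j=W_1\cdots W_j$. The \emph{list} of the pair at time $j$ is the set of members of $A(uW^j)$ that begin with $y$. A member $x$ has \emph{weight}
\[
t_j(x)=2^jp(x)/p(y).
\]
Let $N_j$ be the size of the list and $F_j$ its total weight.

\begin{lem}\label{lem:list}
For every pair the following hold.
\begin{enumerate}
\item[(a)] A member at time $j+d$ has a unique prefix in the list at time $j$, called its \emph{ancestor}, and is at most $Kd$ symbols longer than that prefix.
\item[(b)] Given $W^j$, the descendants of a member $z$ form the lists of the pair $(z,uW^j)$, with weights multiplied by $t_j(z)$. The process $F_j$ is a martingale with mean 1.
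\item[(c)] $E[N_j]\leq B$, $E[N_j^2]\leq16B^2$, and $\Pr(N_j>rB)\leq B2^{-r}$ for integers $r\geq1$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) The ancestor $z$ of $x$ is its shortest prefix whose image begins with $uW^j$. The proper prefixes of $x$ that begin with $z$ are mapped to the $d$ words $uW^j,\ldots,uW^{j+d-1}$, so there are at most $Kd$ of them.

(b) The first assertion follows from the definitions. Every infinite continuation of $z$ has exactly one prefix in $A(uW^j0)\cup A(uW^j1)$, and these two sets are disjoint. The probabilities of these prefixes sum to $p(z)$, which gives the martingale property.

(c) If $x\neq y$ is a member at time $j$, deleting its last symbol gives a sequence with image $uW^i$ for some $0\leq i<j$. Let $N_{j,i}$ count the members with this value of $i$. Given $W^i$ there are at most $B$ candidates, and each is a member at time $j$ with probability at most $2^{i-j}$. Thus $N_{j,i}\leq B$ and $E[N_{j,i}]\leq B2^{i-j}$. The sequence $y$ is itself a member with probability at most $2^{-j}$.

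Summing gives the first bound. Minkowski's inequality gives $(E[N_j^2])^{1/2}\leq1+B\sum_{r\geq1}2^{-r/2}\leq4B$. If $j<r$, then $N_j\leq1+jB\leq rB$. Otherwise, the indices $i\geq j-r$ contribute at most $rB$ members, and the expected number of other members is at most $B2^{-r}$.
\end{IEEEproof}

By Lemma \ref{lem:arith} we can fix a cycle with irrational information $\alpha$. For a Diophantine source we take the cycle given by the definition. Put $\kappa(Q)=\min_{1\leq q\leq Q}\|q\alpha\|>0$. The next lemma is a standard Fourier estimate. The same matrices are used by Merhav and Szpankowski \cite{MS} to study the Shannon code.

\begin{lem}\label{lem:equi}
Let $S_n$ be the information of the first $n$ transitions of the source, started at any state. For every integer $Q\geq2$ and every arc $I\subset\mathbb R/\mathbb Z$ of length $1/Q$,
\[
\sum_{n=0}^{n_0}\Pr(S_n\bmod1\in I)\leq c_0\left(\frac{n_0+1}{Q}+\frac1{\kappa(Q)^2}\right).
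\]
\end{lem}
\begin{IEEEproof}
Write $\chi(s)=\exp(2\pi\sqrt{-1}\,s)$. For an integer $q\neq0$, let $\mathbf P_q$ have entries $P_{ij}\chi_{ij}$, where $\chi_{ij}=\chi(-q\log P_{ij})$ on allowed transitions. Then $E[\chi(qS_n)]$ is a component of $\mathbf P_q^n\mathbf 1$.

Take $g$ with $\|g\|_\infty=1$, and let $\Delta$ be the maximum of $|g_i-\chi_{ij}g_j|$ over allowed transitions. If $(\pi_i)$ is the stationary distribution, then
\[
\mathrm{Re}\sum_i\pi_i\bar g_i\,(g-\mathbf P_qg)_i=\frac12\sum_{i,j}\pi_iP_{ij}|g_i-\chi_{ij}g_j|^2,
\]
so $\Delta^2=O(\|g-\mathbf P_qg\|_\infty)$. Irreducibility gives $|g_i|\geq1-m\Delta$ for all $i$. Going around the fixed cycle gives $|g_i|\,|1-\chi(q\alpha)|=O(\Delta)$ at one of its states. Hence $\|q\alpha\|=O(\Delta)$.

It follows that $\mathbf I-\mathbf P_q$ has an inverse of norm $O(\|q\alpha\|^{-2})$. Since $\|\mathbf P_q\|_\infty\leq1$, the sum $\sum_{n\leq n_0}E[\chi(qS_n)]$ is $O(\|q\alpha\|^{-2})$, uniformly in $n_0$. If $s_0$ is the center of $I$, the indicator of $I$ is bounded above by the scaled Fej\'er kernel
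\[
\frac{\pi^2}{4Q}\sum_{|q|<Q}\Bigl(1-\frac{|q|}{Q}\Bigr)\chi(q(s-s_0)).
\]
Substitute $s=S_n$, take expectations and sum over $n$.
\end{IEEEproof}

We will show that a short list cannot keep its total weight in a fixed range for a large fraction of the time. Let $J$ be uniform on $\{0,\ldots,T\}$ and independent of the bits. For $k\geq1$, $M=2^k$ and $c>0$, define
\[
\mathcal E=\{N_J<M,\ c\leq F_J<2c\},\qquad \beta_k(T)=\sup\Pr(\mathcal E),
\]
where the supremum is over all $K$-encoders, all pairs and all $c>0$.

Take integers $\lambda,Q\geq2$ and $1\leq R\leq T$, and put
\[
\sigma=2^{1-\lambda},\qquad\delta=\frac1{10MQ}.
\]
A member at time $J$ is \emph{heavy} if its weight is at least $\sigma c$, and \emph{intermediate} if its weight lies in $[\delta c,\sigma c)$. There are no intermediate members when $\sigma\leq\delta$. Let $F^*$ be the total weight of the heavy members. The \emph{ratio} of a heavy member $x$ is $F^*/t_J(x)$.

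The next lemma shows that the ratios are unlikely to be confined to a small set. The one after it shows that they usually are so confined, provided that shorter lists are already under control.

\begin{lem}\label{lem:few}
Let $\mathcal G$ be a fixed set of at most $\Gamma$ positive numbers. Let $\mathcal E'$ be the event that $\mathcal E$ holds, $J>R$, no member is intermediate, and the ratio of every heavy member lies in $\mathcal G$. Then
\[
\Pr(\mathcal E')+\Pr(J\leq R)\leq\eta:=\frac{49R}{\delta^2T}+6c_0\lambda\Gamma\left(\frac KQ+\frac1{R\,\kappa(Q)^2}\right).
\]
\end{lem}
\begin{IEEEproof}
Clearly $\Pr(J\leq R)\leq R/(\delta^2T)$. Let $D$ be uniform on $\{0,\ldots,R\}$ and independent of everything else. We compare the times $j=J-D$ and $j+d=J$. Each value of $(j,d)$ has probability at most $1/((T+1)(R+1))$, and $1\leq j\leq T$ on $\mathcal E'$.

Let $\psi(a)=1/(1+a)$. For $a,a'\geq0$,
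\[
\psi(a')-\psi(a)-\psi'(a)(a'-a)=\frac{(a'-a)^2}{(1+a)^2(1+a')}.
\]
If $a'<2$ and $|a'-a|\geq\delta$, then $1+a\leq3+|a'-a|$ and the right side is at least $\delta^2/48$. Put $a=F_j/c$ and $a'=F_{j+d}/c$, and take expectations. The linear term vanishes by the martingale property. The sum over $j$ of the remaining terms telescopes to at most $d$. Therefore
\[
\Pr\bigl(\mathcal E',\ |F_J-F_{J-D}|\geq\delta c\bigr)\leq\frac{48R}{\delta^2T}.
\]

Now fix $j\geq1$ and condition on $W^j$. Suppose that $\mathcal E'$ holds at $J=j+d$ and that $|F_{j+d}-F_j|<\delta c$. The members that are not heavy weigh less than $M\delta c\leq c/10$ in total. Hence $0.9c\leq F_j\leq3c$, $F^*\geq0.9c$ and $|F^*-F_j|\leq(M+1)\delta c$. It follows that $|\log F^*-\log F_j|\leq1/(2Q)$.

A heavy member $x$ with ratio $G$ satisfies
\[
\imath(x)=j+d+\imath(y)-\log F^*+\log G.
\]
So $\imath(x)\bmod1$ lies in the union $\Theta$ of the closed arcs of length $1/Q$ centered at $\imath(y)-\log F_j+\log G$, for $G\in\mathcal G$. This set is determined by $W^j$. Let $V_d$ be the total weight of the members $x$ at time $j+d$ that have $\imath(x)\bmod1\in\Theta$ and weight in $[\sigma c,2c)$. On the event under consideration, $V_d\geq c/2$.

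Fix a member $z$ at time $j$ and an extension $x$ of it. The sequence $x$ is a member at time $j+d$ with conditional probability at most $2^{-d}$, and its weight is then $2^dt_j(z)p(x)/p(z)$. This weight lies in $[\sigma c,2c)$ for at most $\lambda$ values of $d$. By Lemma \ref{lem:list}(a), only extensions by at most $KR$ symbols matter. Let $S_n^z$ be the information of $n$ transitions from the last symbol of $z$, which exists because $j\geq1$. Lemma \ref{lem:equi} gives
\begin{align*}
\sum_{d=0}^RE[V_d\mid W^j]&\leq\lambda\sum_zt_j(z)\sum_{n=0}^{KR}\Pr\bigl((\imath(z)+S_n^z)\bmod1\in\Theta\bigr)\\
&\leq\lambda F_j\Gamma c_0\left(\frac{KR+1}{Q}+\frac1{\kappa(Q)^2}\right).
\end{align*}
Only the case $0.9c\leq F_j\leq3c$ contributes. Markov's inequality, followed by averaging over $d$ and $j$, gives the second term of $\eta$.
\end{IEEEproof}

\begin{lem}\label{lem:count}
Let $0=d_0\leq d_1\leq\cdots\leq d_{k-1}\leq R$ be integers. There is a fixed set $\mathcal G$ of at most
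\begin{equation}\label{eq:Gamma}
\Gamma=\prod_{s=1}^{k-1}\left(M(Kd_s+1)^{m^2}\right)^{2^{k-s+1}}
\end{equation}
positive numbers such that
\[
\Pr(\mathcal E,\ J>R,\ \text{some heavy member has ratio outside }\mathcal G)\leq B\lambda\sum_{s=1}^{k-1}\beta_s(d_s).
\]
\end{lem}
\begin{IEEEproof}
For $1\leq s<k$, let $D_s$ be uniform on $\{0,\ldots,d_s\}$, independently of everything else. Let $\mathcal B_s$ be the event that $J>R$ and some member $z$ at time $J-D_s$ has fewer than $2^s$ descendants at time $J$, with total weight in $[\sigma c,2c)$.

This range is a union of $\lambda$ intervals of the form $[c',2c')$. Fix the time $j$ and $W^j$, and apply the definition of $\beta_s(d_s)$ to each pair $(z,uW^j)$ and each such interval, rescaled by $t_j(z)$. Since $E[N_j]\leq B$, averaging over $j$ gives $\Pr(\mathcal B_s)\leq B\lambda\beta_s(d_s)$.

Suppose that $\mathcal E$ holds, $J>R$, a heavy member $x$ exists, and no $\mathcal B_s$ occurs. Each ancestor at time $J-D_s$ of a heavy member then has at least $2^s$ descendants at time $J$. There are therefore fewer than $2^{k-s}$ such ancestors. Let \emph{generation $s$} consist of the ancestors of heavy members at time $J-d_s\leq J-D_s$. It too has fewer than $2^{k-s}$ elements. This also holds for generation 0, which is the set of heavy members. Generation $k-1$ has exactly one element.

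Number the elements of each generation, with $x$ first in generation 0. For each element of generation $s-1$, record the number of its ancestor in generation $s$, and how often each transition occurs in the path joining them. That path has at most $Kd_s$ transitions. The record for generation $s-1$ fits in $2^{k-s+1}$ slots, each with at most $M(Kd_s+1)^{m^2}$ values, including a value for an unused slot.

There are thus at most $\Gamma$ complete records. A record determines the probability of each heavy member divided by that of the common ancestor, and so it determines the ratio of $x$. Let $\mathcal G$ be the set of values obtained from all records.
\end{IEEEproof}

Lemmas \ref{lem:few} and \ref{lem:count} give, with $\Gamma$ as in \eqref{eq:Gamma},
\begin{equation}\label{eq:rec}
\Pr(\mathcal E)\leq\Pr(\mathcal E,\ \text{some member is intermediate})+B\lambda\sum_{s=1}^{k-1}\beta_s(d_s)+\eta.
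\end{equation}
For $k=1$ the sum is empty and $\Gamma=1$, which starts the inductions below.

\begin{lem}\label{lem:beta}
Let $X$ be non-dyadic.
\begin{enumerate}
\item[(a)] For every $k$, $\beta_k(T)\to0$ as $T\to\infty$.
\item[(b)] If $X$ is Diophantine, there is an integer $a$, depending only on the source, such that $\beta_k(g^{2^{ak}})\leq1/g$ for all $k$ and all integers $g\geq\max(B,2^k)$.
\item[(c)] If $X$ is Diophantine and lattice, there is an integer $c_1$ such that $\beta_k(M^{c_1M})\leq2^{-M}$ whenever $M=2^k\geq\max(K,c_1)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) We use induction on $k$. Fix $\gamma>0$. Given $\lambda$, choose the $d_s$ so that the middle term of \eqref{eq:rec} is at most $\gamma$. Then choose $Q$, and then $R$, so that $\eta\leq\gamma$ for all large $T$. Denote the resulting $\delta$ by $\delta(\lambda)$.

Choose $\lambda_1<\cdots<\lambda_r$ with $2^{1-\lambda_{i+1}}\leq\delta(\lambda_i)$. The $r$ ranges of intermediate weights are disjoint. The event $\mathcal E$ does not depend on $\lambda$, and on $\mathcal E$ fewer than $M$ of these ranges are occupied. So the first term of \eqref{eq:rec} is at most $M/r$ for at least one $\lambda_i$. Hence $\limsup_T\beta_k(T)\leq M/r+2\gamma$, where $r$ and $\gamma$ are arbitrary.

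For the other two parts, fix an integer $\nu\geq1$ with $\kappa(Q)\geq Q^{-\nu}$ for all $Q\geq2$. Put $\nu'=10\nu+21$ and $Z_0=12c_0+49$. Suppose that an integer $Z$ satisfies
\begin{equation}\label{eq:Z}
Z\geq\max(Z_0,K,M,\lambda,\Gamma),\qquad2^{\lambda-1}\geq Z^7,\qquad T\geq Z^{\nu'}.
\end{equation}
Take $Q=Z^5$ and $R=Q^{2\nu+1}$. Then $\sigma\leq Z^{-7}\leq\delta$, so no member is intermediate, and
\[
\eta\leq49Z^{-2}+12c_0Z^{-2}\leq1/Z.
\]

(b) Choose $a\geq2$ such that $\Lambda=2^a$ is at least $Z_0$ and at least $16m^2(a+5)\nu'$. We again use induction on $k$. Put
\[
T=g^{\Lambda^k},\qquad\lambda=g^{a+1},\qquad d_s=g^{(a+5)\Lambda^s}\quad(1\leq s<k).
\]
The induction hypothesis, applied with $g^{a+5}$ in place of $g$, gives $\beta_s(d_s)\leq g^{-a-5}$. The middle term of \eqref{eq:rec} is thus at most $g^{-2}$. Since $M(Kd_s+1)^{m^2}\leq d_s^{2m^2}$,
\[
\log_g\Gamma\leq4m^2(a+5)\sum_{s=1}^{k-1}2^{k-s}\Lambda^s\leq16m^2(a+5)\Lambda^{k-1}.
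\]
Take $Z=g^{16m^2(a+5)\Lambda^{k-1}}$. Then $d_{k-1}\leq Z\leq R$, and the first and third conditions in \eqref{eq:Z} hold. So does the second, because $g\geq2^k$ gives $\lambda\geq\Lambda^kg\geq\log T+1$. Hence $\beta_k(T)\leq g^{-2}+1/Z\leq1/g$.

(c) Let all cycle informations be multiples of $\alpha_0>0$. Closing paths as in Lemma \ref{lem:arith} shows that $\imath(x)\bmod\alpha_0$ depends only on the first and last symbols of a nonempty $x$. On $\mathcal E$, the quotient of two heavy weights lies between $2^{-\lambda}$ and $2^\lambda$. When $J>R$, it therefore belongs to a fixed set of at most $c_2\lambda$ numbers.

Every ratio is a sum of fewer than $M$ such quotients, so all ratios lie in a fixed set of size at most $\Gamma=(c_2\lambda+1)^M$. Take $\lambda=M^2$ and $Z=M^{3M}$. Conditions \eqref{eq:Z} hold for all sufficiently large $M\geq K$ and all $T\geq Z^{\nu'}$. Lemma \ref{lem:few} alone then gives $\beta_k(T)\leq1/Z\leq2^{-M}$.
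\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ineq}]
Put $\gamma=2^{-20}B^{-2}$ and $r=\lceil\log(B/\gamma)\rceil$. Let $M=2^k$ be the least power of 2 exceeding $rB$. Then $M=O(K\log K)$, and Lemma \ref{lem:list}(c) gives $\Pr(N_J\geq M)\leq\gamma$.

By Lemma \ref{lem:beta}(a) there is $T\geq2$ with $\beta_k(T)\leq\gamma$. For a Diophantine source, part (b) with $g=1/\gamma$ gives such a $T$ with $\log T=M^a\log g\leq K^{O(1)}$. If the source is also lattice, first enlarge $M$ to a power of 2 that is at least $c_1$. Since $2^{-M}\leq\gamma$, part (c) gives $\log T=O(M\log M)=O(K\log^2K)$.

For any pair, $F_j^{2/3}$ is a supermartingale. We use H\"older's inequality on $\{N_J\geq M\}$. On the complement we split according to $2^i\leq F_J<2^{i+1}$, and use both $\beta_k(T)\leq\gamma$ and Markov's inequality. This gives
\[
E[F_T^{2/3}]\leq E[F_J^{2/3}]\leq\gamma^{1/3}+\sum_{i\in\mathbb Z}2^{2(i+1)/3}\min(\gamma,2^{-i})\leq16\gamma^{1/3}.
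\]
Summing over the list at time $T$, and using the Cauchy--Schwarz and H\"older inequalities,
\[
E\Bigl[\sum_x\sqrt{t_T(x)}\Bigr]\leq E\bigl[\sqrt{N_TF_T}\bigr]\leq\bigl(E[N_T^2]\bigr)^{1/4}\bigl(E[F_T^{2/3}]\bigr)^{3/4}\leq16\sqrt B\,\gamma^{1/4}=\frac12.
\]
This holds for every pair, so by Lemma \ref{lem:list}(b) it can be iterated to give $E[\sum_x\sqrt{t_{nT}(x)}]\leq2^{-n}$. For the pair $(\emptyset,\emptyset)$ this is \eqref{eq:main}.
\end{IEEEproof}

\subsection{The redundancy of non-dyadic sources}

\begin{IEEEproof}[Proof of Theorem \ref{thm:dichotomy}(ii)]
Let $e$ be the $K$-encoder of Lemma \ref{lem:reduce}, and take $T$ from Theorem \ref{thm:ineq}. Let $Y_n$ be the shortest prefix of the source output with $|e(Y_n)|\geq nT$. Its possible values are the sequences $x$ in \eqref{eq:main}, each taken with probability $p(x)$. Therefore
\[
\Pr\bigl(\imath(Y_n)\geq n(T-1)\bigr)\leq\sum_x\sqrt{p(x)\,2^{-n(T-1)}}\leq2^{-n/2}.
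\]
By the Borel--Cantelli lemma, almost surely $\imath(Y_n)<n(T-1)$ for all large $n$.

Given $N$, take $n=\lfloor|e(X_1^N)|/T\rfloor+1$. Then $X_1^N$ is a prefix of $Y_n$, and $n\to\infty$ with $N$. For all large $N$ we obtain
\[
\imath(X_1^N)\leq(1-1/T)\,|e(X_1^N)|+T.
\]
Since $\imath(X_1^N)/N\to h$ almost surely, the claim holds with $\varepsilon=h/T$. Fatou's lemma gives the bound on expected lengths.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rate}]
We have just shown that $\rho_\tau\geq h/T$, where $T$ corresponds to $K=2^{\tau+1}m$. The estimates for $T$ in Theorem \ref{thm:ineq} give both upper bounds on $\log\log(1/\rho_\tau)$.

For the lower bound we use arithmetic coding and force an output bit whenever the encoder has been silent too long. This is a familiar device, and a related one is used in \cite{SMFZ}. Let $K=2^\tau$ and $I(\emptyset)=[0,1)$. Divide $I(x)$ into half-open intervals, one for each one-symbol extension of $x$, in proportion to the conditional probabilities. Let $e(x)$ be the longest binary word whose dyadic interval contains $I(x)$. The midpoint of that dyadic interval is then interior to $I(x)$.

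We make one modification. If a sequence would receive the same image as its $K$ longest proper prefixes, we cut its interval at that midpoint and keep a larger part, which lengthens its image.

Two sequences have disjoint intervals unless one is a prefix of the other. The preimages of a word are therefore consecutive prefixes of one sequence, and the modification limits their number to $K$. So $e$ is a $K$-encoder.

Each cut costs at most one bit, so $|e(x)|\leq-\log|I(x)|$ is at most $\imath(x)$ plus the number of cuts. Given $X_1^{n-K}$ with $n>K$, at most one continuation by $K$ symbols leads to a cut at time $n$, since its interval must contain a given midpoint. By \eqref{eq:theta} and Lemma \ref{lem:reduce},
\[
\rho_\tau\leq\theta^{\lfloor2^\tau/m\rfloor},
\]
and so $\log\log(1/\rho_\tau)\geq\tau-O(1)$.

Finally, let $X$ be non-dyadic with algebraic transition probabilities. By Lemma \ref{lem:arith}, some cycle has an algebraic probability $z$ with $\log z$ irrational. We use the following case of the Baker--Feldman theorem \cite[Th.~3.1]{baker}: for algebraic $z>0$ there is $\nu$ such that, for all integers $q$ and $r$, the number $|q\ln z+r\ln2|$ is either zero or at least $\max(|q|,|r|,2)^{-\nu}$. Taking for $r$ the integer nearest to $-q\log z$ shows that $X$ is Diophantine.
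\end{IEEEproof}

\subsection{Negative redundancy for dyadic sources}

Let $X$ be dyadic and use the representation \eqref{eq:form}. The \emph{level} $\ell$ of a path is the sum of its $l_{ij}$. The \emph{size} of a path from $i$ to $j$ is $2^{-\ell}\omega_j$, which equals $\omega_i$ times its probability. Level and information differ by a bounded amount. By \eqref{eq:theta}, levels thus tend to infinity uniformly with the length of the path.

The next lemma is close in spirit to the state splitting of Adler, Coppersmith and Hassner \cite{ACH}.

\begin{lem}\label{lem:split}
For every state $i$ and every $r\in\frac12\mathbb Z$ with $0\leq r\leq\omega_i$, there is a finite prefix-free set of paths from $i$ whose sizes sum to $r$.
\end{lem}
\begin{IEEEproof}
We may assume $0<r<\omega_i$. Let $l^*=\max l_{ij}\geq1$. For a large integer $L$, stop each path from $i$ as soon as its level is at least $L$, and call the stopped paths \emph{pieces}. They form a finite prefix-free set of total size $\omega_i$. Their sizes are multiples of $\upsilon=2^{-L-l^*}$ and are at most $c_3\upsilon$, where $c_3=2^{l^*}\max_j\omega_j$.

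The final state and level of a piece have at most $ml^*$ joint values. Consider the pieces that have the most frequent value. Their number tends to infinity with $L$.

Fix, for each ordered pair of states, a connecting path of level at least $l^*$. Extending one of these pieces to state $j$ gives a path of size $\upsilon2^{-a_j}\omega_j$, where $a_j\geq0$ is an integer bounded independently of $L$. Choose integers $n_j$ with $\sum_jn_j\omega_j=1$, and put $n^*=c_3\max_j|n_j|$. For each $j$, reserve $2n^*2^{a_j}$ different pieces of this kind and extend them to $j$. For any integer $0\leq t\leq c_3$, selecting $(n^*+tn_j)2^{a_j}$ of the extensions to each $j$ gives total size $\upsilon(n^*\sum_j\omega_j+t)$.

The reserved pieces have total size $O(\upsilon)$. For large $L$, the number $r'=r-\upsilon n^*\sum_j\omega_j$ is therefore a multiple of $\upsilon$ between 0 and the total size of the unreserved pieces. Select unreserved pieces as long as their total does not exceed $r'$. The shortfall is $t\upsilon$ with $0\leq t\leq c_3$, and the corresponding selection of extensions brings the total to $r$.
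\end{IEEEproof}

We now describe an arithmetic code in which a message is represented by the shortest unused binary fraction in its interval. This idea comes from the ``bijective'' arithmetic coders of D.~A.~Scott and M.~Timmermans. Lemma \ref{lem:split} lets us order the subintervals so that the resulting code is concatenated.

\begin{IEEEproof}[Proof of Theorem \ref{thm:dichotomy}(i)]
For each possible first symbol $i$, choose the integer $\ell(i)$ with $p(i)/2\leq2^{-\ell(i)}\omega_i<p(i)$. For $x=x_1^n\in\mathcal S$, let $\ell(x)$ be $\ell(x_1)$ plus the level of the path $x$, and define its size as $s(x)=2^{-\ell(x)}\omega_{x_n}$. Then
\begin{equation}\label{eq:size}
p(x)/2\leq s(x)<p(x).
\end{equation}
Let $b$ be large. From now on, sequences and their prefixes consist of complete blocks, and a \emph{child} is an extension by one block.

\emph{Construction.} We assign to each $x$ a half-open interval $I(x)$ and a point $\mu(x)\in I(x)$, its \emph{mark}, starting from $I(\emptyset)=[0,1)$. For nonempty $x$ we maintain three properties: $I(x)$ has length $s(x)$, its endpoints are multiples of $2^{-\ell(x)}$, and no mark of a proper prefix of $x$ is interior to it.

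Let $I^\circ(x)$ be $I(x)$ with 0 and the marks of proper prefixes removed. It is either $I(x)$ or its interior. Let $\mu(x)$ be the point of $I^\circ(x)$ with the shortest finite binary expansion. This point is unique, because between two expansions of equal length there is a shorter one. In particular, $\mu(\emptyset)=1/2$.

For nonempty $x$, the mark is a multiple of $2^{-\ell(x)-1}$, since the interior of $I(x)$ contains such a multiple. Lemma \ref{lem:split} involves only finitely many pairs $(i,r)$, so we may take $b$ larger than the length of every path it supplies. The children of $x$ can then be divided into two groups whose total sizes equal the lengths of the two parts of $I(x)$ on either side of $\mu(x)$.

The sizes of the children of $\emptyset$ have a sum that is less than 1 and independent of $b$, and they tend to zero uniformly as $b\to\infty$. So these children can be divided into two groups of total size at most $1/2$ each.

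In both cases, lay the intervals of each group side by side on its side of $\mu(x)$, starting at $\mu(x)$ and moving outward in order of nondecreasing level. For large $b$, the level of a child $x'$ exceeds $\ell(x)$, or is positive if $x=\emptyset$. Hence $\mu(x)$, $s(x')$ and the sizes of all children laid before $x'$ in its group are multiples of $2^{-\ell(x')}$. The three properties are preserved.

\emph{Decodability.} Define $C(x)$ by the binary expansion $\mu(x)=0.C(x)1$. The endpoints of the dyadic interval of $C(x)$ are 0, 1, or points with shorter expansions than $\mu(x)$. They lie outside $I^\circ(x)$, so $I^\circ(x)$ is contained in the interior of that dyadic interval.

For a child $x'$, the mark $\mu(x')$ lies in $I^\circ(x)\setminus\{\mu(x)\}$. Thus $C(x)$ is a proper prefix of $C(x')$, and the code is concatenated. If neither of two sequences is a prefix of the other, their intervals are disjoint. All marks are therefore distinct, and the code is uniquely decodable.

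\emph{Finitely many states.} The future codewords can be chosen to depend only on the last symbol and on the position of $I^\circ(x)$ within the dyadic interval of $C(x)$. For a child $x'$ of $x$,
\[
2^{-l(x')-1}\leq|\mu(x')-\mu(x)|\leq|I(x)|.
\]
So $\ell(x')-l(x')$ is bounded above for fixed $b$, and only finitely many positions occur.

\emph{Expected length.} Call $-\log s(x')-l(x')$ the \emph{gain} of $x'$. It is nonnegative, because the dyadic interval of $C(x')$ contains $I^\circ(x')$. Within each group, break ties so that children with the same level, and the same first and last symbols in the new block, are adjacent. They form $O(b)$ runs, and the children in one run have equal sizes and equal probabilities.

Consider a run of $N$ intervals of length $s=\xi2^{-t}$, where $t$ is an integer and $1/2<\xi\leq1$. All but the leftmost satisfy $I^\circ=I$. Each of these $N-1$ intervals contains a multiple of $2^{-t-1}$, so its gain is at least $-\log\xi$. At least $(N-1)\xi-1$ of them contain a multiple of $2^{-t}$ and gain one more bit. At least $(N-1)\xi/2-1$ contain a multiple of $2^{1-t}$ and gain a further bit. Since $-\log\xi\geq1-\xi$, the total gain of the run is at least
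\[
(N-1)(1+\xi/2)-2\geq\tfrac54N-4.
\]

By \eqref{eq:theta}, each child has conditional probability $O(\theta^{b/m})$. Given any parent, the expected gain is therefore at least $5/4-O(b\,\theta^{b/m})$, which exceeds $6/5$ for large $b$. With \eqref{eq:size}, this gives
\[
E[l(X_1^{nb})]\leq E[-\log s(X_1^{nb})]-\tfrac65\leq H(X_1^{nb})-\tfrac15.
\]
Applying both parts of Lemma \ref{lem:reduce} turns this code into a sequential code on single symbols, with bounded termination and rate $h$. Hence $\rho_\tau=0$ for large $\tau$.
\end{IEEEproof}

\section{Further Remarks}
\label{sec:remarks}

\begin{rem}[Relation to the spectral condition]
For a dyadic source, the matrix with entries $2^{-l_{ij}}$ on the allowed transitions has spectral radius 1, by \eqref{eq:form}. This is the equality case of the condition in \cite{DL}, with integer lengths of either sign attached to transitions. Formula \eqref{eq:form} also shows that dyadic transition matrices are rational. Outside a countable set of irreducible transition matrices, therefore, a uniquely decodable sequential code with bounded termination can violate \eqref{eq:classic} for only finitely many $n$.
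\end{rem}

\begin{rem}[Termination and delay]
Suppose that a sequential encoder allows each symbol to be recovered once $d$ more have been encoded, as in \cite{SMFZ}. Its output then determines all but at most $d$ final symbols of the input, so every word has at most $m^{d+1}$ preimages and Theorem \ref{thm:ineq} applies. The converse fails: the code $\{0,01,11\}$ is a 1-encoder with unbounded delay. Our hypothesis is thus weaker than that of \cite{SMFZ}, and we identify the exceptional sources exactly. We do not improve their bound as a function of $d$.
\end{rem}

\begin{rem}[A geometric analogue]
Falconer and Marsh \cite{FM} showed that two self-similar Cantor sets of the same dimension can be Lipschitz equivalent only if their contraction ratios satisfy algebraic conditions. Theorem \ref{thm:dichotomy} is a rigidity statement of a similar kind for maps from the source tree to the binary tree. Here the map need not be injective on infinite sequences, and its distortion is controlled only on average.
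\end{rem}

\begin{rem}[What remains open]
The gaps obtained from the proofs are extremely small, and we have not tried to optimize them. For Diophantine sources that are not lattice, Theorem \ref{thm:rate} determines the required termination only up to a constant factor. Theorem \ref{thm:dichotomy}(i) uses long blocks, and we have not determined which dyadic sources reach their entropy rate with $b=1$ and $\tau=0$.
\end{rem}

\end{document}
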